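\documentclass[11pt]{article}
\usepackage[letterpaper,hmargin=1in,vmargin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sign}{sign}
\newcommand{\mom}{\mathbf{m}}

\title{How Many Players Can Be Pivotal?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A player is $(p,\alpha)$-pivotal in a $[-1,1]$-valued function if, with probability greater than $p$, his signal shifts the expectation of the function by more than $\alpha$. Gradwohl, Reingold, Yadin and Yehudayoff showed that pairwise independent signals allow fewer than $8/(p\alpha^2)$ such players, and a variance argument lowers the $8$ to $1$. For $0<p<1$ and $0<\alpha\le1$ we prove the bound $\lambda(\alpha)/p$, where the explicit function $\lambda(\alpha)$ is smaller than $1/\alpha^2$ unless $2/\alpha$ is an integer. For $\alpha\le 1/3$ this bound is within $11$ players of the true maximum. We also show that under $k$-wise independence, for any fixed $k\ge2$, the maximum is $c_k/(p\alpha^2)+O_k(1/p)$. The constant $c_k$ is given by Gauss--Hermite quadrature: it equals $1$ for $k\le5$, drops at $k=6,10,14,\ldots$, and is $2/\pi+\pi/(3k)+o(1/k)$. Finally, for fixed $k$ we find the sharp constant, as $\alpha\to0$, when the expectation of the function is prescribed.
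\end{abstract}

\section{Introduction}

Many arguments about large games rest on the fact that few players can matter to a collective outcome. A player whose signal barely changes the expected outcome has little reason to take the outcome into account. A bound on the number of remaining players therefore limits what a mechanism can achieve, for instance in the provision of a public good \cite{MP90,AS00}.

Consider a vote between two candidates, named $1$ and $-1$. Each voter takes part with probability about $p$, and we would like as many voters as possible to shift the expected result by more than $\alpha$ when they do. If the votes are independent, majority rule achieves this for about $2/(\pi p\alpha^2)$ voters. If the votes are only known to be independent in pairs, or in groups of $k$, they can be coordinated so that near-ties are rare, and then more voters can be pivotal. We ask how many.

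\paragraph{Previous Work}
Al-Najjar and Smorodinsky \cite{AS00} gave tight bounds for fully independent signals, with majority rule as the extremal example. Gradwohl, Reingold, Yadin and Yehudayoff \cite{GRYY} showed that the order of magnitude is the same under pairwise independence. Their main theorem is the bound $8/(p\alpha^2)$. Becker \cite{B12} observed that such bounds follow from a decomposition of variance, an argument used earlier by Mailath and Postlewaite \cite{MP90}. In our notation this argument gives $\Var[f]/(p\alpha^2)\le1/(p\alpha^2)$. We know of no better bound for pairwise, or for $k$-wise, independent signals.

For independent uniform bits, the constant $2/\pi$ also appears in a theorem of Khot, Kindler, Mossel and O'Donnell \cite{KKMO}: if all first-level Fourier coefficients of a Boolean function are small, their squares sum to at most $2/\pi+o(1)$. Yu \cite{Y26} recently found the optimal order of the error term.

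Our tools come from the classical moment problem \cite{A65,KN77} and its discrete version \cite{P88}. Benjamini, Gurel-Gurevich and Peled \cite{BGP} and Peled, Yadin and Yehudayoff \cite{PYY} applied these to $k$-wise independent bits, in order to bound the probability that the majority, or the AND, equals $1$.

\paragraph{Our Results}
We have three results. First, for pairwise independent signals we improve the variance bound to $\lambda(\alpha)/p$, for an explicit function $\lambda$. When $\alpha\le1/3$, we show that this is the maximal number of pivotal players up to an additive constant: $11$ for all $p$, and $3$ for $p\le1/2$.

Second, for each fixed $k\ge2$ we determine the maximum under $k$-wise independence up to a factor of $1+O_k(\alpha^2)$. The leading constant decreases from $1$ to $2/\pi$, but it changes only at every fourth value of $k$. Thus $5$-wise independence allows asymptotically as many pivotal players as pairwise independence, while $6$-wise independence allows about $21\%$ fewer.

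Third, for fixed $k$ we determine the leading constant when the expectation of the function is a given number in $(-1,1)$. Here $4$-wise independence already improves on the variance bound, unless the expectation is $0$.

\paragraph{Organization}
Section~\ref{sec:def} gives the definitions, the statements of the results, and an example. Section~\ref{sec:pair} treats pairwise independence. Section~\ref{sec:kwise} treats $k$-wise independence, and ends with a consequence for sets of players.

\section{Definitions and Main Results}\label{sec:def}

\subsection{Definitions}

Throughout, $0<p<1$ and $0<\alpha\le1$. The signals $X=(X_1,\ldots,X_n)$ take values in a finite set $S$, and $f:S^n\to[-1,1]$. The signals are \emph{$k$-wise independent} if any $k$ or fewer of them are independent. We write
\[ h_i=\E[f\mid X_i]-\E[f]. \]

\begin{definition}[Pivotal players and sets \cite{AS00,GRYY}]
Player $i$ is \emph{$(p,\alpha)$-pivotal} if $\Pr[|h_i|>\alpha]>p$. The number of such players is $K(f,X,p,\alpha)$. A set $T\subseteq[n]$ is $(p,\alpha)$-pivotal if the same condition holds with $\E[f\mid (X_i)_{i\in T}]-\E[f]$ in place of $h_i$.
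\end{definition}

\begin{definition}[Maximal number of pivotal players]
For $k\ge2$, let $K_k(p,\alpha)$ be the maximum of $K(f,X,p,\alpha)$ over all $n$, $S$, $f$ and all $k$-wise independent $X$. For $-1<b<1$, let $K_k(p,\alpha;b)$ be the maximum under the additional constraint $\E[f]=b$.
\end{definition}

\begin{definition}[The function $\lambda$]\label{def:lambda}
Let $j=\lfloor 2/\alpha\rfloor$ and $s=j(j+1)\alpha/2$, so that $j<s\le j+1$. Set
\[ F(\mu)=\frac{\mu(j-\mu)(j+1-\mu)}{s-\mu},\qquad
\lambda(\alpha)=\max_{j/2\le\mu\le(j+1)/2}F(\mu). \]
\end{definition}

The constants for general $k$ involve the Hermite polynomials, defined by $H_0=1$, $H_1=x$ and $H_{N+1}=xH_N-NH_{N-1}$. Let $G$ be a standard Gaussian. For $N\ge1$ and $\tau\in\R$, the polynomial $H_N-\tau H_{N-1}$ has $N$ distinct real zeros. Let $Q_{N,\tau}$ be the random variable supported on these zeros with
\begin{equation}\label{eq:weights}
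\Pr[Q_{N,\tau}=x]=\Big(\sum_{d=0}^{N-1}\frac{H_d(x)^2}{d!}\Big)^{-1}.
\end{equation}
These weights sum to $1$ (see Section~\ref{sec:prelim}). We write $Q_N=Q_{N,0}$; this is the Gauss--Hermite quadrature with $N$ nodes.

\begin{definition}[Rule]\label{def:rule}
Let $k\ge2$, $N=\lfloor k/2\rfloor+1$ and $-1<b<1$. A \emph{$(k,b)$-rule} is a pair $(Q,g)$ in which $Q$ is either $Q_{N-1}$ or some $Q_{N,\tau}$, and $g$ is a nondecreasing function from the support of $Q$ to $\{-1,1\}$ with $\E[g(Q)]=b$.
\end{definition}

\subsection{Main Results}

Our first theorem has the same hypothesis as the main theorem of \cite{GRYY}.

\begin{theorem}\label{thm:pair}
For all $0<p<1$ and $0<\alpha\le1$,
\[ K_2(p,\alpha)<\frac{\lambda(\alpha)}{p}. \]
If $\alpha\le1/3$, then $K_2(p,\alpha)>\lambda(\alpha)/p-11$. If in addition $p\le1/2$, then $K_2(p,\alpha)>\lambda(\alpha)/p-3$.
\end{theorem}

We show in Lemma~\ref{lem:lambda} that $\lambda(\alpha)\le1/\alpha^2$, with equality only when $2/\alpha$ is an integer, and that
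\begin{equation}\label{eq:expansion}
\lambda(\alpha)=\frac1{\alpha^2}-\frac{t(1-t)}2+O(\alpha),
\end{equation}
where $t$ is the fractional part of $2/\alpha$. For $p=0.01$ and $\alpha=0.3$, the bound of \cite{GRYY} allows $8888$ pivotal players and the variance bound allows $1111$. Theorem~\ref{thm:pair} places the maximum between $1096$ and $1098$. We do not claim that the upper bound is tight for $\alpha>1/3$.

We next allow any amount of independence. Define
\[ c_k=\big(\E|Q_\nu|\big)^2,\qquad\text{where }\nu=2\Big\lfloor\frac{k+2}4\Big\rfloor. \]

\begin{theorem}\label{thm:kwise}
For every $k\ge2$ there is a constant $C_k$ such that for all $0<p<1$ and $0<\alpha\le1$,
\[ \Big|K_k(p,\alpha)-\frac{c_k}{p\alpha^2}\Big|\le\frac{C_k}{p}. \]
Moreover, $p\alpha^2K_k(p,\alpha)-c_k\to0$ as $\alpha\to0$, uniformly in both $k$ and $p$.
\end{theorem}

By Theorem~\ref{thm:pair} and (\ref{eq:expansion}), the order of the error term cannot be improved for $k=2$. The constants behave as follows.

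\begin{proposition}\label{prop:constants}
We have $c_2=\cdots=c_5=1$ and $c_6=\cdots=c_9=(3+\sqrt3)/6\approx0.789$. Also $c_{k+4}<c_k$ for all $k\ge 2$, and as $k\to\infty$,
\[ c_k=\frac2\pi+\frac{\pi}{3k}+o\Big(\frac1k\Big). \]
\end{proposition}

The last theorem takes the expectation of $f$ into account.

\begin{theorem}\label{thm:mean}
Let $k\ge2$ and $-1<b<1$. A $(k,b)$-rule $(Q,g)$ exists, and $c_k(b)=(\E[Qg(Q)])^2$ does not depend on the choice of rule. There is a constant $C_{k,b}$ such that for all $0<p<1$ and $0<\alpha\le1$,
\[ \Big|K_k(p,\alpha;b)-\frac{c_k(b)}{p\alpha^2}\Big|\le\frac{C_{k,b}}{p\alpha}. \]
Furthermore, $c_k(0)=c_k$,
\[ c_2(b)=c_3(b)=1-b^2,\qquad c_4(b)=c_5(b)=(1-|b|)^{3/2}(1+3|b|)^{1/2}. \]
\end{theorem}

\subsection{Example}\label{sec:example}

All our constructions first choose the margin of the vote, and then choose the votes at random given the margin. Here is the simplest instance.

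Let $\alpha\le1/3$ and $n=\lceil1/\alpha^2\rceil-3\ge6$. Let $a$ be the integer of the same parity as $n$ with $a\le\sqrt n<a+2$. Choose a symmetric random variable $W$ with $|W|\in\{a,a+2\}$ and $\E[W^2]=n$. Let $X$ be uniform among the vectors in $\{-1,1\}^n$ with sum $W$. By symmetry, $\E[X_i]=0$ and $\E[X_iX_l]=(\E[W^2]-n)/(n(n-1))=0$ for $i\ne l$. So the signals are pairwise independent.

Take $f=\sign(W)$. Since $\Var|W|\le1$, we have $(\E|W|)^2\ge n-1$, and so
\[ |h_i|=\frac{\E|W|}{n}\ge\frac{\sqrt{n-1}}n\ge\frac1{\sqrt{n+2}}>\alpha \]
for both values of $X_i$. Hence
\begin{equation}\label{eq:example}
K_2(p,\alpha)\ge\frac1{\alpha^2}-3\qquad\text{for all }p<1\text{ and }\alpha\le1/3.
\end{equation}

\subsection{Preliminaries}\label{sec:prelim}

For any function $U$ of $X_i$ we have $\Cov(f,U)=\E[h_iU]$.

We use the following classical facts about quadrature \cite[Chapter 1]{A65}. Formula (\ref{eq:weights}) defines a probability distribution, and
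\[ \E[Q_{N,\tau}^d]=\E[G^d]\qquad\text{for }0\le d\le2N-2. \]
The variable $Q_N$ is symmetric, its moment of order $2N-1$ also agrees with that of $G$, and $\E[G^{2N}]-\E[Q_N^{2N}]=\E[H_N(G)^2]=N!$.

We also need a standard moment estimate.

\begin{lemma}\label{lem:moments}
Let $Z=\sum_iZ_i$ have variance $1$, where the $Z_i$ are $k$-wise independent, $\E[Z_i]=0$, and $|Z_i|\le\varepsilon\le1$. For $d\le k$, the difference $\E[Z^d]-\E[G^d]$ is $O_k(\varepsilon)$, and it is $O_k(\varepsilon^2)$ if $d$ is even.
\end{lemma}

\begin{proof}
These moments do not change if the $Z_i$ are made fully independent. The first two cumulants of $Z$ are then $0$ and $1$. For $3\le\ell\le k$, the $\ell$'th cumulant is $O_k(\sum_i\E|Z_i|^\ell)=O_k(\varepsilon^{\ell-2})$. Write $\E[Z^d]$ as a sum, over partitions of $[d]$, of products of cumulants. Partitions with a singleton contribute $0$, and partitions into pairs contribute $\E[G^d]$ in total. Any other partition, with $r$ blocks say, contributes $O_k(\varepsilon^{d-2r})$. Here $d-2r$ is positive and has the parity of $d$.
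\end{proof}

\section{The Number of Pivotal Players under Pairwise Independence}\label{sec:pair}

\subsection{Warm-Up: The Variance Bound}

We first recall the argument of \cite{MP90,B12}. Let $W=\sum_ih_i$. Pairwise independence gives $\Var[W]=\sum_i\E[h_i^2]=\Cov(f,W)$. By Cauchy--Schwarz, $\sum_i\E[h_i^2]\le\Var[f]\le1$. Each pivotal player contributes more than $p\alpha^2$ to this sum, so there are fewer than $1/(p\alpha^2)$ of them.

For this argument to be tight, $|W|$ must be nearly constant. We will replace $W$ by an integer-valued sum, whose distance from its mean can be constant only if that distance is a multiple of $1/2$.

\subsection{The Integer Case}

The next proof uses a quadratic with consecutive integer roots, a standard device in discrete moment problems \cite{P88}.

\begin{lemma}\label{lem:integer}
Let $W$ be an integer-valued random variable, and let $v>0$. If $\Var[W]\le v$ and $\E|W-\E[W]|>\alpha v$, then $v<\lambda(\alpha)$.
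\end{lemma}

\begin{proof}
Let $j$ and $s$ be as in Definition~\ref{def:lambda}. By negating $W$ if necessary and adding an integer, we may assume that $\mu=\E[W]$ lies in $[j/2,(j+1)/2]$. Then $\rho=2j+1-j(j+1)/\mu$ lies in $[-1,1]$. So for every integer $x$,
\[ (x-j)(x-j-1)-\frac{j(j+1)}\mu(\mu-x)=x(x-\rho)\ge0. \]
Since also $(x-j)(x-j-1)\ge0$, we get
\[ (W-j)(W-j-1)\ge\frac{j(j+1)}{\mu}\max\{\mu-W,0\}. \]
Taking expectations,
\[ v+(j-\mu)(j+1-\mu)\ge\frac{j(j+1)}{2\mu}\E|W-\mu|>\frac s\mu\, v. \]
As $s>\mu$, this says that $v<F(\mu)\le\lambda(\alpha)$.
\end{proof}

We now show that this lemma is tight, and collect the properties of $\lambda$.

\begin{lemma}\label{lem:lambda}
Let $v=\lambda(\alpha)$ and $j=\lfloor2/\alpha\rfloor$.
\begin{enumerate}
\item There is an integer-valued $W$ with $\Var[W]=v$, $\E|W-\E[W]|=\alpha v$, $|\E[W]|\le1/2$, and $|W-\E[W]|\le j/2+1$.
\item $j^2/4\le v\le1/\alpha^2$, and $v=1/\alpha^2$ if and only if $2/\alpha$ is an integer.
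\item If $\alpha\le\alpha'\le1/2$, then $(\alpha/\alpha')^3\lambda(\alpha)\le\lambda(\alpha')\le\lambda(\alpha)$.
\item The expansion (\ref{eq:expansion}) holds.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Let $\mu$ maximize $F$. Since $j<s\le j+1$, we have $\mu(j-\mu)\le v\le\mu(j+1-\mu)$. Give the points $0$, $j$ and $j+1$ the nonnegative masses
\[ \frac{v+(j-\mu)(j+1-\mu)}{j(j+1)},\qquad\frac{\mu(j+1-\mu)-v}{j},\qquad\frac{v-\mu(j-\mu)}{j+1}. \]
By Lagrange interpolation, this is a probability distribution with mean $\mu$ and variance $v$. The equation $v=F(\mu)$ shows that the mass at $0$ is $\alpha v/(2\mu)$, so the mean absolute deviation is $\alpha v$. All three points are within $j/2+1$ of $\mu$. Now subtract the integer nearest to $\mu$.

2. We have $v\ge F(j/2)\ge j^2/4$. Part 1 and Cauchy--Schwarz give $\alpha v\le\sqrt v$. If equality holds, then $|W-\E[W]|$ is constantly $1/\alpha$, so $W$ takes two integer values at distance $2/\alpha$. Conversely, if $2/\alpha=j$, then the two bounds on $v$ coincide.

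3. Fix $j\ge4$. The formula defining $\lambda$ is valid on the whole closed interval $2/(j+1)\le\alpha\le2/j$, since at the left endpoint it gives $\max_\mu\mu(j+1-\mu)=(j+1)^2/4$, in agreement with part 2. On this interval $\mu/s\le(j+1)/(2j)\le2/3$. So for each fixed $\mu$,
\[ \frac{\partial\log F}{\partial\log\alpha}=-\frac s{s-\mu}\in[-3,0]. \]
Maximizing over $\mu$ gives the claim within each such interval, and hence in general.

4. Let $u=j+1-s$, so that $u=t+t(1-t)/(j+t)\in[0,1)$. Division gives
\[ F(\mu)=\mu(j+u-\mu)-u(1-u)\frac\mu{s-\mu}. \]
The first term has maximum $(j+u)^2/4=1/\alpha^2+t(1-t)/2+O(\alpha^2)$. The subtracted term is $t(1-t)+O(\alpha)$, uniformly in $\mu$.
\end{proof}

\subsection{Reducing the General Case to the Integer Case}

We thin the signals at random as in \cite[Lemma 3.4]{GRYY}, but keep the deviations in both directions.

\begin{lemma}\label{lem:reduction}
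Let $X$ be pairwise independent, and suppose $K=K(f,X,p,\alpha)\ge1$. Then there is an integer-valued $W$ with $\Var[W]\le Kp$ and $\E|W-\E[W]|>\alpha Kp$.
\end{lemma}

\begin{proof}
For each pivotal player $i$, let $p_i=\Pr[|h_i|>\alpha]>p$. Let $\xi_i$ be a bit that equals $1$ with probability $p/p_i$, independently of everything else. Set $Y_i=\xi_i\sign(h_i)$ if $|h_i|>\alpha$, and $Y_i=0$ otherwise. The $Y_i$ are pairwise independent, $\E[Y_i^2]=p$, and $\Cov(f,Y_i)=\E[h_iY_i]>\alpha p$. Their sum $W$ has variance at most $Kp$. Since $|f|\le1$, it satisfies $\E|W-\E[W]|\ge\Cov(f,W)>\alpha Kp$.
\end{proof}

\subsection{A Matching Construction}

We now realize the variable of Lemma~\ref{lem:lambda} as the margin of a vote with abstentions. To obtain exact pairwise independence, we must also control the number of voters who take part.

\begin{lemma}\label{lem:construction}
Let $\alpha\le1/2$ and $v=\lambda(\alpha)$, and let $n\ge v+5$ be an integer. There are pairwise independent $X_1,\ldots,X_n\in\{-1,0,1\}$ and a function $f$ such that for every $i$, we have $\Pr[X_i\ne0]\ge v/n$, and $|h_i|\ge(1-\frac1{2n})\alpha$ whenever $X_i\neq0$.
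\end{lemma}

\begin{proof}
Take $W$ from Lemma~\ref{lem:lambda}. Here $j\ge4$ and $v\ge j^2/4\ge4$. Put
\[ w=\E[W],\qquad\delta=\frac wn,\qquad q=\frac vn+\delta^2,\qquad\beta=\frac{w(1-q)}v. \]
Then $v\le nq\le v+1\le n-4$ and $|\beta|\le1/(2v)$.

We first construct the number $M$ of participants. We require that $M$ lie in the set $I_W=\{|W|,|W|+2,\ldots\}\cap[0,n]$, and that
\begin{equation}\label{eq:M}
\E[M\mid W]=\overline M:=nq+\beta(W-w),\qquad\Var[M]=nq(1-q).
\end{equation}
We have $|\overline M-nq|\le(j+2)/j^2\le3/8$, and $|W|\le(j+3)/2\le j^2/4-3/8$. Therefore $|W|\le\overline M$. The largest element $n'$ of $I_W$ is at least $n-1$, so $n'-\overline M\ge5/2$.

Consider two ways of choosing $M$ with conditional mean $\overline M$. If we use the two elements of $I_W$ that surround $\overline M$, then $\E[\Var(M\mid W)]\le1$. If we use the extreme elements $|W|$ and $n'$, then
\[ \E[\Var(M\mid W)]=\E\big[(\overline M-|W|)(n'-\overline M)\big]\ge\tfrac52\big(nq-\E|W|\big)\ge nq, \]
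because $\E|W|\le\sqrt{v+1/4}\le3v/5$. For (\ref{eq:M}) we need $\E[\Var(M\mid W)]=nq(1-q)-\beta^2v$. Both $nq$ and $n(1-q)$ are at least $4$, so $nq(1-q)\ge2$, while $\beta^2v\le1/16$. The required value thus lies in $[1,nq]$, and a mixture of the two choices attains it.

Given $W$ and $M$, let $X$ be uniform among the vectors in $\{-1,0,1\}^n$ with $\sum_iX_i=W$ and $\sum_iX_i^2=M$. The $X_i$ are exchangeable, with $\E[X_i]=\delta$ and $\E[X_i^2]=q$. Using $X_i^3=X_i$, we find
\begin{align*}
\Var[W]&=n(q-\delta^2)=n\Var[X_i],\\
\Cov(W,M)&=n\delta(1-q)=n\Cov(X_i,X_i^2),\\
\Var[M]&=nq(1-q)=n\Var[X_i^2].
\end{align*}
By exchangeability, each of $X_i,X_i^2$ is therefore uncorrelated with each of $X_l,X_l^2$, for $l\ne i$. The functions $1,x,x^2$ span all functions on $\{-1,0,1\}$, so the signals are pairwise independent.

Finally, let $f=\sign(W-w)$. Then $\Cov(f,W)=\alpha v=\alpha\Var[W]$. By (\ref{eq:M}), also $\Cov(f,M)=\beta\alpha v=\alpha\Cov(W,M)$. Dividing by $n$, we see that $h_i$ and $\alpha(X_i-\delta)$ have the same covariance with $X_i$, and the same covariance with $X_i^2$. Both have mean $0$, so $h_i=\alpha(X_i-\delta)$. The lemma follows, since $|\delta|\le1/(2n)$ and $q\ge v/n$.
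\end{proof}

\subsection{Proof of Main Result}

\begin{proof}[Proof of Theorem~\ref{thm:pair}]
The upper bound follows from Lemmas~\ref{lem:reduction} and~\ref{lem:integer}, with $v=Kp$.

For the lower bounds, let $\alpha\le1/3$ and $L=\lambda(\alpha)/p$. Note that $\lambda(\alpha)\ge9$. Suppose first that $L\ge\lambda(\alpha)+8$, which always holds when $p\le1/2$. Let $n=\lfloor L\rfloor-2$, so that $n>L-3\ge\lambda(\alpha)+5\ge14$. We have
\[ \Big(1-\frac1{2n}\Big)^3\lambda(\alpha)\ge\Big(1-\frac3{2n}\Big)(n+2)p>np. \]
By part 3 of Lemma~\ref{lem:lambda}, any $\alpha'$ slightly larger than $\alpha/(1-\frac1{2n})$ satisfies $\alpha'\le1/2$ and $np<\lambda(\alpha')\le\lambda(\alpha)$. Apply Lemma~\ref{lem:construction} with $\alpha'$. All $n$ players are $(p,\alpha)$-pivotal, so $K_2(p,\alpha)>L-3$.

If instead $L<\lambda(\alpha)+8$, then (\ref{eq:example}) gives $K_2(p,\alpha)\ge\lambda(\alpha)-3>L-11$.
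\end{proof}

\section{General $k$-Wise Independence}\label{sec:kwise}

Under $k$-wise independence, the normalized margin has nearly Gaussian moments up to order $k$. We show that, to leading order, this is the only constraint that matters, and that the best margin is given by a rule. Throughout this section $N=\lfloor k/2\rfloor+1$, and implied constants may depend on $k$ and on the rule.

For any rule, $\E[Qg(Q)]=\Cov(Q,g(Q))>0$. Also, $\nu$ is the even one of $N-1$ and $N$. Hence $(Q_\nu,\sign)$ is a $(k,0)$-rule, and for this rule $\E[Qg(Q)]=\sqrt{c_k}$.

\subsection{Rules and Polynomials}

The two lemmas here follow the classical method of Chebyshev, Markov and Stieltjes \cite{A65,KN77}. See \cite{BD66,L05} for closely related one-sided approximations. We include proofs of the forms that we need.

\begin{lemma}\label{lem:exists}
A $(k,b)$-rule exists for every $k\ge2$ and $-1<b<1$.
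\end{lemma}

\begin{proof}
Let $w_\ell$ be the total probability of the $\ell$ largest values of $Q_{N-1}$, so that $0=w_0<\cdots<w_{N-1}=1$. If $(1+b)/2$ is one of these numbers, we can take $Q=Q_{N-1}$. Otherwise $w_{\ell-1}<(1+b)/2<w_\ell$ for some $\ell$.

Let $w(\tau)$ be the total probability of the $\ell$ largest values of $Q_{N,\tau}$. This is a continuous function of $\tau$. As $\tau\to\pm\infty$, all but one of the zeros of $H_N-\tau H_{N-1}$ converge to the zeros of $H_{N-1}$. The remaining zero tends to $\pm\infty$, since the zeros sum to $\tau$. By (\ref{eq:weights}), its probability tends to $0$, and the other probabilities tend to those of $Q_{N-1}$. So $w(\tau)$ tends to $w_{\ell-1}$ as $\tau\to\infty$, and to $w_\ell$ as $\tau\to-\infty$. Hence $w(\tau)=(1+b)/2$ for some $\tau$. Let $g$ equal $1$ exactly on the $\ell$ largest values.
\end{proof}

\begin{lemma}\label{lem:majorant}
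Let $x_1<\cdots<x_r$ be real numbers, and let $1\le\ell<r$. There are $t\in[x_\ell,x_{\ell+1}]$ and a polynomial $P$ of degree at most $2r-2$ such that $P(x)\ge|x-t|$ for all real $x$, with equality at every $x_i$.
\end{lemma}

\begin{proof}
Let $e_i=-1$ for $i\le\ell$, and $e_i=1$ for $i>\ell$. We look for a polynomial $D$ of degree at most $2r-3$ with
\[ D(x_i)=e_i\quad(1\le i\le r),\qquad\int_{x_i}^{x_{i+1}}(D(x)-e_i)\,dx=0\quad(1\le i<r,\ i\ne\ell). \]
These are $2r-2$ linear equations in $2r-2$ unknowns. A solution of the homogeneous system has $2r-2$ distinct zeros, and so vanishes. Thus $D$ exists.

Now $D$ equals $-1$ at $2\ell-1$ points of $[x_1,x_\ell]$, namely the $x_i$ and one point in each gap between them. Likewise it equals $1$ at $2(r-\ell)-1$ points of $[x_{\ell+1},x_r]$. Rolle's theorem gives $2r-4$ zeros of $D'$, strictly between consecutive points of the same group. As $D$ is not constant, these are all the zeros of $D'$, and they are simple. In particular $D'>0$ on $[x_\ell,x_{\ell+1}]$. Moreover, by Rolle's theorem again, $D+1$ has no further zeros in $(-\infty,x_{\ell+1}]$. It changes sign at each of its $2\ell-1$ zeros there, and is positive after the last one.

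Let $P$ be an antiderivative of $D$. Then $P(x)+x$ takes a common value at $x_1,\ldots,x_\ell$, and by the sign pattern of $D+1$, this value is its minimum on $(-\infty,x_{\ell+1}]$. Symmetrically, $P(x)-x$ takes a common value at $x_{\ell+1},\ldots,x_r$, which is its minimum on $[x_\ell,\infty)$. Choose the constant of integration so that the two values sum to $0$, and call them $t$ and $-t$. Then $P(x)\ge t-x$ for $x\le x_{\ell+1}$, and $P(x)\ge x-t$ for $x\ge x_\ell$. In particular $t-x_\ell=P(x_\ell)\ge x_\ell-t$, so $t\ge x_\ell$. Similarly $t\le x_{\ell+1}$, and the lemma follows.
\end{proof}

\subsection{The Upper Bound}

We bound a quantity to which every pivotal player contributes more than $p\alpha^2$. The result is a $k$-wise independent counterpart of the $2/\pi$ theorem \cite{KKMO,Y26}, and the proof starts in the same way.

\begin{lemma}\label{lem:upper}
Let $X$ be $k$-wise independent, and let $A=\sum_i\E\big[|h_i|\min\{|h_i|,\alpha\}\big]$. Then $A\le c_k+O(\alpha^2)$. If $\E[f]=b$ and $(Q,g)$ is a $(k,b)$-rule, then $A\le(\E[Qg(Q)])^2+O(\alpha)$.
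\end{lemma}

\begin{proof}
Let $\gamma=\sqrt{c_k}$ for the first claim, and $\gamma=\E[Qg(Q)]$ for the second. We may assume that $A>\gamma^2$. Let $U_i$ be $h_i$ truncated to $[-\alpha,\alpha]$, let $W=\sum_i(U_i-\E[U_i])$, and let $\sigma^2=\Var[W]$. Then
\[ \sigma^2\le\sum_i\E[U_i^2]\le A,\qquad A=\sum_i\E[h_iU_i]=\E[fW]\le\sigma. \]
In particular $A\le1$, so both claims are trivial unless $\varepsilon=2\alpha/\gamma^2$ is at most $1$. Since $\sigma>\gamma^2$, Lemma~\ref{lem:moments} applies to $Z=W/\sigma$ with this $\varepsilon$. Moreover,
\[ \sqrt A\le A/\sigma=\E[fZ]. \]

For the second claim, apply Lemma~\ref{lem:majorant} to the support of $Q$, at the gap where $g$ changes sign. The degree of $P$ is at most $k$, and is small enough that $\E[P(G)]=\E[P(Q)]$. Also $P(Q)=|Q-t|=g(Q)(Q-t)$, so $\E[P(G)]=\gamma-tb$. Hence
\[ \E[fZ]=\E[f\cdot(Z-t)]+tb\le\E[P(Z)]+tb=\gamma+O(\alpha). \]

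For the first claim, take the polynomial $P$ of the rule $(Q_\nu,\sign)$, and let $P_0(x)=(P(x)+P(-x))/2$. Then $P_0(x)\ge(|x-t|+|x+t|)/2\ge|x|$. Equality holds on the support of $Q_\nu$, where $|x|\ge|t|$. Since $P_0$ is even, only even moments of $Z$ are involved, and
\[ \E[fZ]\le\E[P_0(Z)]=\E[P_0(G)]+O(\alpha^2)=\gamma+O(\alpha^2).\qedhere \]
\end{proof}

\subsection{The Lower Bound: Binary Inputs}

We now turn a rule into a $k$-wise independent vote. The margin must lie on a lattice, and must have exactly the right moments. Two of the ideas used here are known: adjusting a top moment by a small mass far from the origin (see, e.g., \cite{P14}), and correcting small errors by mixing in another distribution (compare \cite{AGM}).

\begin{lemma}\label{lem:binary}
Let $(Q,g)$ be a $(k,b)$-rule, and let $\gamma=\E[Qg(Q)]$. Put $\kappa=1$ if $Q$ is $Q_{N-1}$ or $Q_N$, and $\kappa=1/2$ otherwise. There is a constant $C$ such that for every $n\ge0$ there are exchangeable, $k$-wise independent, uniform signs $Y_1,\ldots,Y_n$ and a symmetric function $f_n:\{-1,1\}^n\to[-1,1]$ with
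\begin{equation}\label{eq:binary}
\E[f_n]=b,\qquad\E\Big[f_n\sum_iY_i\Big]\ge\gamma\sqrt n-C(n+1)^{1/2-\kappa}.
\end{equation}
\end{lemma}

\begin{proof}
We may assume that $k=2N-1\ge3$. We may also assume that $n$ is large, since for bounded $n$ we can take independent signs and $f_n\equiv b$, and increase $C$.

Write $\mom(Z)=(\E[Z],\ldots,\E[Z^k])$. Let $G_n$ be the sum of $n$ independent uniform signs divided by $\sqrt n$, and let $\Lambda$ be its support. By Lemma~\ref{lem:moments} and symmetry, $\mom(G_n)=\mom(G)+O(1/n)$. We construct a $\Lambda$-valued $Z$ with $\mom(Z)=\mom(G_n)$ in three steps.

\emph{Rounding.} Round $Q$ at random to one of the two neighboring points of $\Lambda$, obtaining $\widetilde Q$ with $\E[\widetilde Q\mid Q]=Q$. Since $|\widetilde Q-Q|\le2/\sqrt n$, Taylor's formula gives $\mom(\widetilde Q)=\mom(Q)+O(1/n)$.

\emph{The top moments.} We obtain $Z'$ from $\widetilde Q$ as follows, making all choices independently of $(Q,\widetilde Q)$.
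\begin{itemize}
\item If $Q=Q_N$, then $\mom(Q)=\mom(G)$, and we let $Z'=\widetilde Q$.
\item If $Q=Q_{N-1}$, then $\mom(Q)$ differs from $\mom(G)$ only in moment $k-1$, which is too small by $\Delta=(N-1)!$. With probability $\Delta n^{-(k-1)/2}$, replace $\widetilde Q$ by $\pm\sqrt n$ with a uniform sign. This adds $\Delta+O(1/n)$ to that moment, and $O(1/n)$ to the others.
\item Otherwise, only moment $k$ can differ. Let $\Delta=\E[G^k]-\E[Q^k]$. With probability $|\Delta|n^{-k/2}$, replace $\widetilde Q$ by $\sign(\Delta)\sqrt n$. As $k$ is odd, this adds $\Delta+O(n^{-1/2})$ to moment $k$, and $O(n^{-1/2})$ to the others.
\end{itemize}
In all cases $Z'\in\Lambda$ and $\mom(Z')=\mom(G_n)+O(n^{-\kappa})$.

\emph{Exact correction.} There is $\eta>0$ such that, for large $n$, every vector $y$ within distance $\eta$ of $\mom(G)$ equals $\mom(R)$ for some $\Lambda$-valued $R$. Indeed, move each of the $k+1$ values of $Q_{k+1}$ to a nearest point of $\Lambda$, and solve the Vandermonde system for weights with total mass $1$ and moments $y$. The solution is continuous in the points and in $y$. It is strictly positive at the original points and $y=\mom(G)$, so it remains positive nearby.

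Let $\theta=C_0n^{-\kappa}$ and $y=\mom(Z')+(\mom(G_n)-\mom(Z'))/\theta$. If the constant $C_0$ is large enough, then $y$ is within $\eta$ of $\mom(G)$ for all large $n$. Obtain $Z$ by replacing $Z'$ with the corresponding $R$, independently and with probability $\theta$. Then $\mom(Z)=\mom(G_n)$.

Now let $Y$ be uniform among the sign vectors with sum $\sqrt n\,Z$. The signs are $k$-wise independent and uniform, as in \cite[Lemma 2.1]{PYY}. To see this, note that for $1\le|T|\le k$, the conditional expectation $\E[\prod_{i\in T}Y_i\mid Z]$ is a polynomial in $Z$ of degree at most $|T|$. Its mean is therefore the same as for independent signs, namely $0$.

Let $\Phi=g(Q)$ if no replacement took place, and $\Phi=b$ otherwise. Set $f_n=\E[\Phi\mid Z]$, which is a symmetric function of $Y$. Then $\E[f_n]=b$. Since $\E[Z]=0$,
\[ \E[f_nZ]=\E[(\Phi-b)Z]=\big(1-O(n^{-\kappa})\big)\E\big[(g(Q)-b)\widetilde Q\big]=\big(1-O(n^{-\kappa})\big)\gamma.\qedhere \]
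\end{proof}

\subsection{From Binary Inputs to General $p$}

We add abstentions as in the majority example of \cite{AS00}.

\begin{lemma}\label{lem:abstain}
Let $\gamma>0$, $\kappa\in\{1/2,1\}$ and $C>0$. Suppose that for every $n\ge0$ there are signs and a function as in the conclusion of Lemma~\ref{lem:binary}. Then there is a constant $C_1$, depending only on $\gamma$, $\kappa$ and $C$, such that for all $p$ and $\alpha$,
\[ K_k(p,\alpha;b)\ge\frac{\gamma^2-C_1\alpha^{2\kappa}}{p\alpha^2}. \]
\end{lemma}

\begin{proof}
Let each of $n$ players participate independently with probability $q$, and suppose that $v=nq\ge1$. Given the set $T$ of participants, of size $M$, draw their signals from the distribution on $M$ signs, and apply $f_M$ to them. The other players get the signal $0$. This defines $X$ and $f$.

Given $T$, any $k$ or fewer participants have independent uniform signs. So $X$ is $k$-wise independent. Since $\E[f\mid T]=b$, the values of $h_i$ at $X_i=1$ and at $X_i=-1$ are opposite, say $h$ and $-h$. By symmetry $h$ does not depend on $i$, and $vh=\E[f\sum_iX_i]$.

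The inequality $\sqrt x\ge(3x-x^2)/2$, applied at $x=M/v$, gives $\E\sqrt M\ge\sqrt v\,(1-1/(2v))$. Also $\E[(M+1)^{-1/2}]\le(\E[1/(M+1)])^{1/2}\le v^{-1/2}$. Averaging (\ref{eq:binary}) over $M$, we obtain
\[ h\ge\frac{\gamma-C'v^{-\kappa}}{\sqrt v},\qquad C'=C+\gamma. \]

Fix $C_2>2\gamma C'(2/\gamma^2)^\kappa$, and take $n=\lfloor(\gamma^2-C_2\alpha^{2\kappa})/(p\alpha^2)\rfloor$. If $\alpha$ is below a suitable constant, then $np\ge\gamma^2/(2\alpha^2)\ge1$, and
\[ \alpha\sqrt{np}\le\gamma-\frac{C_2\alpha^{2\kappa}}{2\gamma}<\gamma-C'(np)^{-\kappa}. \]
So for $q$ slightly larger than $p$ we have $h>\alpha$, and all $n$ players are pivotal. This proves the bound for small $\alpha$ with $C_1=C_2+1$. For the remaining $\alpha$, increase $C_1$ until the bound is negative.
\end{proof}

\subsection{The Constants}

\begin{proof}[Proof of Proposition~\ref{prop:constants}]
For even $r\ge2$ let $\gamma_r=\E|Q_r|$. Since $|Q_2|=1$, we have $\gamma_2=1$. The variable $|Q_4|$ takes two values $x,y$, with $x^2+y^2=6$ and $xy=\sqrt3$. Taking expectations in $(|Q_4|-x)(|Q_4|-y)=0$ gives $\gamma_4=(1+xy)/(x+y)$. So $\gamma_4^2=(3+\sqrt3)/6$.

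For the remaining claims, put $R_r(z)=\E[z/(z^2+Q_r^2)]$. The identity $|x|=\frac2\pi\int_0^\infty\frac{x^2}{x^2+z^2}\,dz$ gives $\gamma_r=\frac2\pi\int_0^\infty(1-zR_r(z))\,dz$. The odd rational function $R_r$ has the monic denominator
\[ J_r(z)=(-1)^{r/2}H_r(iz)=(r-1)!!\sum_{d=0}^{r/2}\frac{r(r-2)\cdots(r-2d+2)}{(2d)!}\,z^{2d}. \]
The moments of $Q_{r+2}$ and $Q_r$ first differ at order $2r$, where the difference is $r!$. Hence $R_{r+2}(z)-R_r(z)\sim r!\,z^{-2r-1}$ as $z\to\infty$. Since $J_rJ_{r+2}$ has degree $2r+2$, the odd polynomial $(R_{r+2}-R_r)J_rJ_{r+2}$ must be $r!\,z$. Therefore
\[ \gamma_r-\gamma_{r+2}=\frac2\pi\int_0^\infty\frac{r!\,z^2}{J_r(z)J_{r+2}(z)}\,dz>0, \]
which shows that $c_{k+4}<c_k$.

Substitute $z=u/\sqrt r$. Both $J_r(z)/J_r(0)$ and $J_{r+2}(z)/J_{r+2}(0)$ are at least $1+u^2/2$, and both tend to $\cosh u$ as $r\to\infty$. By Wallis' formula, $r!/(J_r(0)J_{r+2}(0))=r!!/(r+1)!!\sim\sqrt{\pi/(2r)}$. Dominated convergence now gives
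\[ \gamma_r-\gamma_{r+2}\sim\sqrt{\frac2\pi}\,\frac1{r^2}\int_0^\infty\frac{u^2}{\cosh^2u}\,du=\sqrt{\frac2\pi}\,\frac{\pi^2}{12r^2}. \]
By the method of moments, $\gamma_r\to\E|G|=\sqrt{2/\pi}$. Summing the differences over $r=\nu,\nu+2,\ldots$ yields
\[ \gamma_\nu=\sqrt{\frac2\pi}\Big(1+\frac{\pi^2}{24\nu}+o\Big(\frac1\nu\Big)\Big). \]
Squaring, and using $\nu=k/2+O(1)$, completes the proof.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:kwise} and~\ref{thm:mean}}

\begin{proof}[Proof of Theorem~\ref{thm:kwise}]
The quantity $A$ of Lemma~\ref{lem:upper} is at least $p\alpha^2K(f,X,p,\alpha)$. So that lemma gives $p\alpha^2K_k(p,\alpha)\le c_k+O_k(\alpha^2)$. The matching lower bound follows from Lemmas~\ref{lem:binary} and~\ref{lem:abstain}, applied to the rule $(Q_\nu,\sign)$, for which $\kappa=1$.

It remains to prove uniformity. By Stirling's formula, independent signs and $f_n=\sign(\sum_iY_i)$ satisfy (\ref{eq:binary}) with $b=0$, $\gamma=\sqrt{2/\pi}$ and $\kappa=1/2$. Lemma~\ref{lem:abstain} therefore gives, for all $k\ge k_0$,
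\[ \frac2\pi-C_1\alpha\le p\alpha^2K_k(p,\alpha)\le p\alpha^2K_{k_0}(p,\alpha)\le c_{k_0}+C_{k_0}\alpha^2, \]
where $C_1$ is an absolute constant. For these $k$ we also have $2/\pi\le c_k\le c_{k_0}$. Choose $k_0$ so that $c_{k_0}-2/\pi$ is as small as desired, and apply the first part of the theorem to the finitely many $k<k_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mean}]
A rule exists by Lemma~\ref{lem:exists}. For any rule, Lemmas~\ref{lem:upper}, \ref{lem:binary} and~\ref{lem:abstain} give
\[ p\alpha^2K_k(p,\alpha;b)=\big(\E[Qg(Q)]\big)^2+O(\alpha). \]
Letting $\alpha\to0$ shows that all rules give the same constant. The rule $(Q_\nu,\sign)$ gives $c_k(0)=c_k$.

If $k\in\{2,3\}$, then $Q$ takes two values and has mean $0$ and variance $1$. So $Q=(g(Q)-b)/\sqrt{1-b^2}$, and $c_k(b)=1-b^2$.

Let $k\in\{4,5\}$. The case $b=0$ is covered by Proposition~\ref{prop:constants}. Negating $f$ shows that $c_k(b)=c_k(-b)$, so assume $b<0$. The proof of Lemma~\ref{lem:exists} then gives a rule with $Q=Q_{3,\tau}$, in which $g=1$ only at the largest value $x$. By (\ref{eq:weights}), $(1+b)/2=2/(x^4+3)$, so $x^4=(1-3b)/(1+b)$. Since $\E[Qg(Q)]=(1+b)x$, we get $c_k(b)=(1+b)^{3/2}(1-3b)^{1/2}$.
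\end{proof}

\subsection{Pivotal Sets of Players}

Gradwohl et al.\ also showed that, for $2m$-wise independent signals, removing at most $8m/(p\alpha^2)$ players leaves no pivotal set of size at most $m$. Their reduction to single players combines with our bounds as follows.

\begin{corollary}
Let $k\ge2$ and $m\ge1$, and let $X$ be $km$-wise independent. There is a set $B$ of at most $mK_k(p,\alpha)$ players such that no set of size at most $m$ disjoint from $B$ is $(p,\alpha)$-pivotal. In particular, $|B|<m\lambda(\alpha)/p$ and $|B|\le m(c_k/\alpha^2+C_k)/p$.
\end{corollary}

\begin{proof}
Let $B$ be the union of a maximal family of disjoint pivotal sets, each of size at most $m$. By maximality, every pivotal set of size at most $m$ meets $B$. Regard each member of the family as one player, and replace $f$ by its conditional expectation given the signals in $B$. The new players are $k$-wise independent and pivotal, so there are at most $K_k(p,\alpha)\le K_2(p,\alpha)$ of them.
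\end{proof}

\end{document}
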